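# Class-wise Memorization: an Operational Analysis of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise generalization bounds charge each class for the conditional mutual information (CMI) that a model carries about its examples. We show what this charge counts. With polynomially more data, every learning algorithm can be simulated by one that credits a few training examples and is differentially private for all the others. The expected number of credited examples from each class is at most the CMI of that class in bits, up to an arbitrarily small error. One simulator achieves this for all distributions and all classes, and a converse shows that the rate of one example per bit is exact. In particular, classes that together carry less than one bit can be made differentially private. We then ask whether the charge can be shared equally. For linear classifiers with $k$ classes in $\mathbb R^d$, we give a learner under which every class carries essentially at most $8(d+1)$ bits, whatever the value of $k$. In the worst case, every learner places essentially at least $d(|G|-1)$ bits on each set $G$ of classes.

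## 1 Introduction

A classifier can overfit one class much more than another. Laakom et al. (2024) explain such differences by splitting the CMI of Steinke & Zakynthinou (2020) among the classes and bounding the generalization error of a class by its share. They read a large share as a sign of memorization, and they ask how equal generalization across classes could be ensured.

Two familiar devices keep CMI small. A compression scheme uses a few examples freely and ignores the others. A differentially private algorithm uses all examples, but each only weakly. CMI was introduced to cover both. Since it is an average-case quantity, while privacy is a worst-case requirement, one would expect it to cover much else too.

**What does the information of a class count?** We prove that, up to a polynomial change in sample size, combinations of these two devices account for every way of having small CMI, and that they do so class by class. An algorithm that carries $c$ bits about a class can be replaced by one that uses about $c$ examples of that class freely and treats the rest of the class privately. Balancing information among classes thus becomes a question of which class supplies the exposed examples. The contributions are the following.

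- We convert any algorithm into a crediting mechanism with nearly the same output distribution, whose credits are bounded by the original class-wise CMI (Theorem 1). The sample size is a fixed polynomial, independent of the domain and of the number of classes or bits. Theorem 2 is the converse.
- We show that fractions of a bit can be removed. Classes carrying less than $r$ bits never need more than $r-1$ credited examples (Theorem 3).
- For multiclass linear classification, we determine the optimal worst-class CMI up to a constant factor. It is $\Theta(d)$ for every number of classes (Theorem 4).

Related work is discussed in Appendix A, and the theorems are proved in Appendices B and C.

**Notations.** The example space $\mathcal Z=\mathcal X\times\mathcal Y$ and the output space $\mathcal W$ are standard Borel. An algorithm is a Markov kernel $A$ from $\mathcal Z^n$ to $\mathcal W$. For a distribution $P$ on $\mathcal Z$, let $p_y=P(Y=y)$. Information and the binary entropy $h$ are in bits unless stated otherwise. TV denotes total variation distance.

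## 2 Class-wise Information and Credit

### 2.1 CMI-setting

Let $\tilde Z=(Z_i^-,Z_i^+)_{i\le n}$ consist of $2n$ independent draws from $P$, and let $U$ be an independent uniform element of $\{-,+\}^n$. Set $S=(Z_i^{U_i})_{i\le n}$ and $W\sim A(S)$. The unselected examples form the *ghost sample*. Write $I_{\tilde Z}(W;U_i)$ for the mutual information given the realized supersample.

**Definition 1 (weighted CMI).** A *weight* is a symmetric measurable map $\varphi:\mathcal Z^2\to[0,1]$. We define
$$\mathrm{CMI}_\varphi(A,P)=\sum_{i=1}^n\mathbb E\big[\varphi(Z_i^-,Z_i^+)\,I_{\tilde Z}(W;U_i)\big].$$

Let $\varphi_y^\vee$ indicate that at least one example of the pair has label $y$. This is the weight in Theorem 2 of Laakom et al. (2024). By Cauchy–Schwarz, that theorem bounds the class-generalization error of a $[0,1]$-valued loss by $2\sqrt{\mathrm{CMI}_{\varphi_y^\vee}/(np_y)}$.

Those authors note that this weight lets other classes contribute. To isolate class $y$, let $\varphi_y^\wedge$ indicate that both labels equal $y$. For $p_y>0$, the *CMI of class $y$* is
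$$C_y(A,P)=\mathrm{CMI}_{\varphi_y^\wedge}(A,P)/p_y.$$
Theorems 1 and 2 hold for all weights, so they cover both conventions.

### 2.2 Credit-setting

A *mechanism* maps a dataset $T\in\mathcal Z^N$ to a random pair $(W,J)$, where $J\subseteq[N]$ is the set of credited positions. It may abstain by returning $(\bot,\emptyset)$. The next definition is a replacement version of the counterfactual credit attribution of Livni et al. (2024).

**Definition 2 (crediting mechanism).** A mechanism is *$(\varepsilon,\delta)$-crediting* if, for all datasets $T,T'$ that agree outside position $j$ and all events $E$,
$$\Pr_T(j\in J)\le\varepsilon,\qquad \Pr_T\big((W,J)\in E,\ j\notin J\big)\le e^\varepsilon\Pr_{T'}\big((W,J)\in E,\ j\notin J\big)+\delta.\tag{1}$$

This is a worst-case requirement, and it covers the list of credits as well as the model. If $J$ is always empty, it is differential privacy.

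For $T\sim P^N$ and an independent $Z'\sim P$, put
$$\mathrm{Cr}_\varphi(\mathcal M,P)=\mathbb E\sum_{j\in J}\varphi(T_j,Z').$$
Let $R_y(\mathcal M,P)$ be the expected number of credited examples with label $y$. Then
$$\mathrm{Cr}_{\varphi_y^\wedge}=p_yR_y,\qquad \mathrm{Cr}_{\varphi_y^\vee}=R_y+p_y\sum_{y'\ne y}R_{y'}.\tag{2}$$

**From information to credit.** Our main result makes no assumption on the algorithm.

**Theorem 1 (class-wise simulation).** *Let $A$ be an algorithm with sample size $n$, and let $\varepsilon,\delta,\eta\in(0,1]$. There is an $(\varepsilon,\delta)$-crediting mechanism $\mathcal M$ with sample size*
$$N=\mathrm{poly}\big(n,1/\varepsilon,1/\eta,\log(1/\delta)\big)$$
*such that the following hold for every distribution $P$.*

1. *$\mathcal M$ abstains with probability at most $\eta$, and $\Pr_{\mathcal M}(W\in E)\le\Pr_A(W\in E)$ for all measurable $E\subseteq\mathcal W$. Hence the two output distributions are within $\eta$ in total variation.*
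2. *For every weight $\varphi$,*
$$\mathrm{Cr}_\varphi(\mathcal M,P)\le\mathrm{CMI}_\varphi(A,P)+\eta.$$
*In particular, $R_y(\mathcal M,P)\le C_y(A,P)+\eta/p_y$ for every class $y$.*

The proof has three steps. First, when $P$ is known, we repeatedly credit any example that an attacker can pick out from among decoys. Each such example accounts for almost a full bit. Second, we learn a crediting rule without knowing $P$, by minimizing an entropy-regularized convex objective. The regularizer keeps the rule from exposing the additional data on which it was learned. Third, we keep only the part of the output distribution that survives the removal of any few uncredited examples. This turns an average-case guarantee into (1).

**Remark 1.** The logarithmic dependence on $1/\delta$ gives the theorem its content. Subsampling alone achieves $\delta=n/N$ without credits, even for an algorithm that prints its input. Here $\delta$ can be $\exp(-N^{\Omega(1)})$.

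**From credit to information.** The converse needs less than (1). Call a mechanism with $m$ inputs *$(\Lambda,\delta)$-dominated* if, for each $j$, there is a probability kernel $Q_j$ such that
$$\Pr_T(W\in E,\ j\notin J)\le\Lambda\,Q_j(E\mid T_{-j})+\delta\qquad\text{for all }T,E.$$
An $(\varepsilon,\delta)$-crediting mechanism is $(e^\varepsilon,\delta)$-dominated: obtain $Q_j$ by overwriting position $j$ with a fixed example.

**Theorem 2 (converse).** *Let $\mathcal M$ be $(\Lambda,\delta)$-dominated with $m$ inputs. Let $A_L$ arrange $mL$ examples in $m$ rows, select one uniformly from each row, run $\mathcal M$, and return $W$. For every $P$ and $\varphi$,*
$$\mathrm{CMI}_\varphi(A_L,P)\le\mathrm{Cr}_\varphi(\mathcal M,P)+m\Big(\delta+\frac\Lambda L\Big)\sup_z\mathbb E\,\varphi(z,Z').$$
*In particular, $C_y(A_L,P)\le R_y(\mathcal M,P)+m(\delta+\Lambda/L)$. The standard CMI satisfies $I(W;U\mid\tilde Z)\le\mathbb E|J|+m(\delta+\Lambda/L)$.*

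Thus the same class-by-class budgets can be met in bits and in credited examples. The sample sizes are polynomially related and the additive errors are arbitrarily small.

**Remark 2.** Equation (2) quantifies the influence of other classes on the bound of Laakom et al. (2024). Under this equivalence, a credited example costs its own class one bit and costs each other class $y$ exactly $p_y$ bits.

**Removing fractions of a bit.** A *task* is a family $\mathcal P$ of distributions, each with a measurable set of acceptable outputs. Abstention counts as failure.

**Theorem 3 (rounding).** *Let $G$ be a set of classes with $p_y\ge p>0$ for all $y\in G$ and $P\in\mathcal P$. Let $r\ge1$ be an integer and $\xi,\beta\in(0,1]$. Suppose that $A$ has sample size $n$ and that, for every $P\in\mathcal P$, it fails with probability at most $\beta$ and satisfies*
$$\sum_{y\in G}C_y(A,P)\le r-\xi.$$
*Then, for all $\varepsilon,\delta\in(0,1]$, some $(\varepsilon,\delta)$-crediting mechanism fails with probability at most $3r\beta/\xi$ and never credits more than $r-1$ examples with labels in $G$. Its sample size is polynomial in $n,r,1/\xi,1/p,1/\varepsilon,\log(1/\delta)$ and $\log(1/\beta)$.*

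For $r=1$, the mechanism is $(\varepsilon,\delta)$-differentially private with respect to replacing one example from $G$ by another. No assumption is made about what $A$ reveals on the remaining classes.

## 3 Equalizing Information in Linear Classification

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[k]$ with $k\ge2$. A distribution is *realizable* if there are affine scores $w_1,\dots,w_k$ such that, almost surely, $Y$ is the unique maximizer of $w_y(X)$. An *$(\alpha,\beta)$-learner* returns a classifier of error at most $\alpha$ with probability at least $1-\beta$, on every realizable distribution. The classifier need not be linear.

The model has about $kd$ parameters. A single class may border all the others and hold most of the support vectors. Even so, no class has to carry much more information than its own $d+1$ parameters.

**Theorem 4 (equal shares).**

1. *For all $\alpha,\beta,\eta\in(0,1)$, there is an $(\alpha,\beta)$-learner $A$ with sample size $\mathrm{poly}(k,d,1/\alpha,1/\eta,\log(1/\beta))$ such that, for every realizable $P$ and every class with $p_y>0$,*
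$$C_y(A,P)\le8(d+1)+\eta.$$
2. *Let $\xi\in(0,1]$, $\alpha\le1/(32dk)$ and $\beta\le\xi/(2000d^2k^2)$. For every $(\alpha,\beta)$-learner $A$, of any sample size, and every $G\subseteq[k]$ with $|G|\ge2$, some realizable $P$ satisfies*
$$\sum_{y\in G}C_y(A,P)>d(|G|-1)-\xi.$$

Taking $G=[k]$ and letting $\beta\to0$, the optimal worst-class CMI lies between $d(1-1/k)$ and $8(d+1)$. Taking $|G|=2$, at most one class can stay below $(d-\xi)/2$ bits on all distributions.

For the upper bound, we certify the labels of half of the classes using only examples from that half, and then recurse. A minimax choice of the order of the classes spreads the load. For the lower bound, Theorem 3 would turn a better learner into a private learner for thresholds.

## 4 Other applications

### 4.1 From individual terms to standard CMI

The sum $\sum_iI(W;U_i\mid\tilde Z)$ never exceeds the standard CMI. With polynomially more data, the inequality can be reversed.

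**Corollary 1.** *For every $A$ and $\eta\in(0,1]$, there is an algorithm with sample size $\mathrm{poly}(n,1/\eta)$ with the following property. For every $P$, its output distribution is within $\eta$ of that of $A$, and its standard CMI is at most $\mathrm{CMI}_1(A,P)+3\eta$.*

*Proof.* Apply Theorem 1 with $\varepsilon=1$ and with $\delta$ small enough that $N\delta\le\eta$. Then apply Theorem 2 with $L=\lceil eN/\eta\rceil$. ∎

### 4.2 The information cost of a set of classes

For a task and a set $G$ as in Theorem 3, define
$$\kappa_G=\sup_{\beta>0}\ \inf_{A:\ \text{failure}\le\beta}\ \sup_{P\in\mathcal P}\ \sum_{y\in G}C_y(A,P),$$
where all sample sizes are allowed.

**Corollary 2.** *$\kappa_G$ is an integer or is infinite.*

*Proof.* Suppose it is finite, and let $r=\lfloor\kappa_G\rfloor+1$ and $\xi=(r-\kappa_G)/2$. Theorem 3 applies for every $\beta$. Theorem 2 then gives algorithms with arbitrarily small failure probability and with $\sum_{y\in G}C_y\le r-1+\eta$, for any $\eta>0$. Hence $\kappa_G\le\lfloor\kappa_G\rfloor$. ∎

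### 4.3 Sensitive attributes

The mechanism of Theorem 1 does not use the partition into classes. For any measurable group $B\subseteq\mathcal Z$, define $C_B$ using the weight $\mathbb 1\{z,z'\in B\}$. The same mechanism credits at most $C_B+\eta/P(B)$ members of $B$ in expectation. This holds for all groups at once, including overlapping groups that were not specified in advance.

## 5 Conclusion & Future Work

Up to polynomial changes in sample size, class-wise CMI counts the examples of each class that must be exempted from privacy. For linear classifiers, this burden can be divided equally up to a constant factor.

Our results concern what more data makes possible. They do not say that a given algorithm exposes $C_y$ examples at its original sample size. The constructions are not computationally efficient, and the polynomial in Theorem 1 has a large degree. Its optimal degree remains open, as do analogous statements for the CMI of predictions and losses.

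## A Appendix: Related work

**Information, compression and privacy.** Steinke & Zakynthinou (2020) bound the CMI of compression schemes and of private algorithms. Haghifam et al. (2021) remove a logarithm for stable compression. Theorem 2 continues this line, while Theorem 1 goes in the opposite direction. Attias et al. (2024) connect CMI with tracing training examples in convex optimization. Hanneke & Wang (2026) obtain optimal evaluated CMI for VC classes, without a division among labels.

The closest converse results are those of Bun et al. (2023), Kalavasis et al. (2023) and Blanc et al. (2025). They obtain private algorithms, at polynomial cost, from algorithms that are stable on the whole sample. Theorem 1 applies to arbitrary algorithms, including those for tasks with no private solution, and accounts for the non-private part class by class.

**Credit and label-dependent privacy.** Livni et al. (2024) introduce credit attribution and learn VC classes with $O(d\log n)$ credits. Cohen & Zhang (2026) prove query lower bounds for adding credit to a given model, whereas we bound only sample size. Bassily et al. (2020) learn binary halfspaces privately for one label, by describing the classifier through examples of the other. Theorem 4 uses such one-sided descriptions for many classes.

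**Techniques.** Lemma 2 is in the spirit of pinning arguments (Montanari, 2008). Lemma 3 adapts the stability proof for regularized minimization (Bousquet & Elisseeff, 2002). Lemma 4 applies to measures the interleaving idea of the shifted inverse mechanism (Fang et al., 2022; Linder et al., 2025). Lemma 6 is the known vertical decomposition of an arrangement (see Ezra et al., 2020). Appendix C also uses the exponential mechanism (McSherry & Talwar, 2007). The device of discarding runs that credit a real example appears in Livni et al. (2024).

## B Appendix: Proofs of the Theorems in Section 2

We use the standard bounds $4x(1-x)\le h(x)\le2\sqrt x$. With $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$, we also have $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}$, with KL in nats. On standard Borel spaces, finitely many kernels have jointly measurable densities with respect to their sum. The pointwise optimizations below are therefore measurable.

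### B.1 Marking rules

Fix $A$ and $\gamma\in(0,1]$ with $1/\gamma$ an integer. In Sections B.1–B.4, set
$$L=16n^5/\gamma^4,\qquad K=16n^7L^2/\gamma^4.$$

The *guessing game* for a mechanism $\mathcal B$ with $m$ inputs is as follows. Draw an $m\times L$ array $T$ with independent entries from $P$, and a uniform $V\in[L]^m$. Run $\mathcal B$ on $T_V=(T_{i,V_i})_{i\le m}$ to get $(W,J)$. An attacker sees $(T,W,J,V_J)$ and either passes or names a cell $(i,c)$ with $i\notin J$. It wins if $V_i=c$. Let $\mathrm{Guess}(\mathcal B)$ be the optimal winning probability. Unselected entries are called *decoys*.

A *marking rule* is a kernel $\pi(J\mid S,W)$ with $J\subseteq[n]$. Together with $A$ it forms a mechanism, so $\mathrm{Guess}(\pi)$ and $\mathrm{Cr}_\varphi(\pi)$ are defined.

In the supersample experiment, let $D_i$ be the posterior probability, given $(\tilde Z,W)$, of the sign opposite to the realized $U_i$. This is a function of $S$, $W$ and the ghost sample, and that function does not depend on $P$. Define
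$$\mathrm{Doubt}(\pi)=\mathbb E\sum_{i\in J}D_i,\qquad \mathrm{Cost}(\pi)=\mathrm{Guess}(\pi)+\mathrm{Doubt}(\pi).$$

**Lemma 1.** *For every marking rule and weight, $\mathrm{Cr}_\varphi(\pi)\le\mathrm{CMI}_\varphi(A,P)+2\sqrt{n\,\mathrm{Doubt}(\pi)}$.*

*Proof.* We have $I_{\tilde Z}(W;U_i)=\mathbb E[1-h(D_i)\mid\tilde Z]$. With $\varphi_i=\varphi(Z_i^-,Z_i^+)$,
$$\varphi_i\,(1-h(D_i))\ge\varphi_i\mathbb 1_{i\in J}-2\sqrt{\mathbb 1_{i\in J}D_i}.$$
The ghost sample is independent of $(S,J)$, so $\sum_i\mathbb E[\varphi_i\mathbb 1_{i\in J}]=\mathrm{Cr}_\varphi(\pi)$. Sum over $i$ and apply Cauchy–Schwarz. ∎

**Lemma 2.** *For every $P$ there is a marking rule, depending on $P$, with cost at most $2\gamma$.*

*Proof.* Given $(S,W)$, we grow random sets $\emptyset=J_0\subseteq J_1\subseteq\cdots$. Let $\pi_t$ be the rule that outputs $J_t$, and let $g_t$ be an optimal attacker against $\pi_t$. To obtain $J_{t+1}$, hide $S$ at fresh uniform positions among fresh decoys and run $g_t$. If it wins in row $i$, add $i$. Then
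$$\mathrm{Guess}(\pi_t)=\mathbb E|J_{t+1}|-\mathbb E|J_t|.$$
Since $|J_t|\le n$, some $t<n/\gamma$ has $\mathrm{Guess}(\pi_t)\le\gamma$. Fix this $t$. It remains to show that $\mathrm{Doubt}(\pi_t)\le\gamma$.

*One round.* In round $s$, generate the decoys as independent samples $G^1,\dots,G^{L-1}\sim P^n$, and shuffle each row uniformly. Let $\zeta\in\{0,\dots,n\}$ be the row that is added, with $0$ meaning none. Given $(S,W,J_s)$, the $G^l$ are independent and play symmetric roles. Hence, in nats,
$$I(\zeta;G^1\mid S,W,J_s)\le\frac{\ln(n+1)}{L-1}.$$
By Pinsker's inequality, conditioning on $G^1$ changes the conditional law of $\zeta$ by at most $\sqrt{n/L}$ in expected total variation. By symmetry, the named cell belongs to $G^1$ with probability at most $1/(L-1)\le\sqrt{n/L}$.

*A decoder.* The following procedure uses only $(\tilde Z,W)$ and its own randomness. It keeps a set of rows, with a guessed sign $\psi_i$ for each. In round $s$, it fills row $i$ with $Z_i^-$, $Z_i^+$ and $L-2$ fresh examples, in random order. It runs $g_s$, supplying its current set and the positions of its guessed entries. If the named cell is the one holding $Z_i^u$, it adds $i$ and sets $\psi_i=u$.

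Until its first wrong guess, the decoder follows the growth process with $G^1$ equal to the ghost sample in every round. Given $(\tilde Z,U,W)$, couple it with the original process maximally in each round, counting a wrong guess as a disagreement. The original $J_s$ is independent of the ghost sample given $(S,W)$. So the one-round bounds apply, and the first disagreement occurs in round $s$ with probability at most $2\sqrt{n/L}$. Except with probability
$$b=2(n/\gamma)\sqrt{n/L}=\gamma/(2n),$$
the decoder holds the set $J_t$ after $t$ rounds and all its guesses are correct.

Given $(\tilde Z,W,\psi)$, suppose that $\psi_i$ is defined and has posterior probability $q$. Then the conditional expectation of $\mathbb 1\{\psi_i=U_i\}D_i$ is $q(1-q)\le1-q$. Therefore
$$\mathbb E[\mathbb 1_{i\in J_t}D_i]\le b+\Pr(\psi_i=-U_i)\le2b.$$
Summing over $i$ gives $\mathrm{Doubt}(\pi_t)\le\gamma$. ∎

### B.2 Learning the marking rule

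**Lemma 3.** *There is a mechanism $\mathcal B$ with $nK$ inputs, whose model is the output of $A$ on a random subsample, such that for all $P$ and $\varphi$,*
$$\mathrm{Guess}(\mathcal B)\le6\gamma,\qquad\mathrm{Cr}_\varphi(\mathcal B,P)\le\mathrm{CMI}_\varphi(A,P)+4\sqrt{n\gamma}.$$

*Proof. Construction.* Arrange the input as an $n\times K$ array $T$. Draw $V$ uniformly from $[K]^n$ and $W\sim A(T_V)$. A *table* $p$ assigns a distribution $p_v(\cdot\mid w)$ on subsets of $[n]$ to each $v\in[K]^n$ and each $w$. We abbreviate $p_V(\cdot\mid W)$ to $p_V$. A *box* is a product $C=\prod_iC_i$ with $C_i\subseteq[K]$ and $|C_i|=L$.

For fixed $T$ and $C$, consider the following experiment. The vector $V$ is uniform on $C$, $W\sim A(T_V)$ and $J\sim p_V$. The ghost sample is $T_{V'}$, with $V'$ uniform on $\prod_i(C_i\setminus\{V_i\})$. Let $\mathrm{Cost}_{T,C}(p)$ be the optimal winning probability of an attacker who sees $(W,J,V_J)$, plus $\mathbb E\sum_{i\in J}D_i$.

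This quantity depends only on the parts of $T$ and $p$ inside $C$. It is a maximum of linear functions of $p$, and hence convex. Each of these functions is the expectation of a variable in $[0,2n]$, so
$$|\mathrm{Cost}_{T,C}(p)-\mathrm{Cost}_{T,C}(q)|\le2n\,\mathbb E\big[\mathrm{TV}(p_V,q_V)\mid V\in C\big].\tag{3}$$
If $T$ has independent entries from $P$ and $p_v(\cdot\mid w)=\pi(\cdot\mid T_v,w)$, then
$$\mathbb E_T\,\mathrm{Cost}_{T,C}(p)=\mathrm{Cost}(\pi).\tag{4}$$

Let $\rho=\gamma/n$, let $H$ be entropy in nats, and let $p^T$ minimize
$$F_T(p)=\mathbb E_C\,\mathrm{Cost}_{T,C}(p)-\rho\,\mathbb E_{V,W}H(p_V),$$
where $C$ is a uniform box. Write $a_v(w)$ for the densities of the laws $A(T_v)$. The optimal attacker is chosen separately for each $w$, so $F_T$ is an integral over $w$ of a continuous function of finitely many probability vectors. This function is strictly convex in those $p_v(\cdot\mid w)$ with $a_v(w)>0$. Thus the minimizer exists and is unique up to null sets.

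The mechanism $\mathcal B$ draws $J\sim p^T_V$, returns $W$, and credits the cells $(i,V_i)$ with $i\in J$. It does not depend on $P$.

*Stability.* First-order optimality for a convex function regularized by entropy gives, for every table $q$,
$$F_T(q)-F_T(p^T)\ge\rho\,\mathbb E\,\mathrm{KL}(q_V\|p_V^T).\tag{5}$$
Let $T'$ differ from $T$ only in cell $(i,c)$, and write $p=p^T$ and $p'=p^{T'}$. On $\Omega=\{v:v_i\ne c\}$, the two arrays induce the same law of $(V,W)$. Set
$$\Delta^2=\mathbb E\big[\mathbb 1_{V\in\Omega}\,\mathrm{Hel}^2(p_V,p'_V)\big].$$
Obtain $q$ from $p$, and $q'$ from $p'$, by exchanging their parts on $\Omega$. By (5),
$$2\rho\Delta^2\le F_T(q)-F_T(p)+F_{T'}(q')-F_{T'}(p').$$
On the right, the entropy terms cancel, and so do all boxes with $c\notin C_i$. For the other boxes we use (3). Given any value of $V$ in $\Omega$, a uniform box containing $V$ has $c\in C_i$ with probability at most $L/K$. The right side is therefore at most $4n(L/K)\Delta$, and
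$$\Delta\le\frac{2nL}{\rho K}.\tag{6}$$

*Concentration.* Now let $T$ have independent entries from $P$. Define
$$\bar\pi(\cdot\mid S,W)=\mathbb E[p^T_V\mid V,S,W],\qquad S=T_V.$$
By uniqueness, $p^T$ is equivariant under permutations within rows. So the right side does not depend on $V$, and $\bar\pi$ is a marking rule.

Given $(V,S,W)$, the unselected entries are independent. Let $T''$ be obtained by resampling all of them. Apply the Efron–Stein inequality conditionally to the vector $\sqrt{p^T_V}$, and then average. Each cell contributes at most the square of the bound in (6), so
$$\mathbb E\,\mathrm{Hel}^2(p^T_V,p^{T''}_V)\le nK\Big(\frac{2nL}{\rho K}\Big)^2=\Big(\frac\gamma{2n}\Big)^2.$$
By convexity of total variation,
$$\mathbb E\,\mathrm{TV}\big(p^T_V,\bar\pi(\cdot\mid S,W)\big)\le\gamma/(2n).\tag{7}$$

*Cost.* Compare $p^T$ with the table given by the rule of Lemma 2. The regularizer has range at most $\rho n=\gamma$. By (4), $\mathbb E\,\mathrm{Cost}_{T,C}(p^T)\le3\gamma$. Then (3), (4) and (7) give
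$$\mathrm{Cost}(\bar\pi)\le4\gamma.$$
The triple $(S,W,J)$ has the same law under $\mathcal B$ and $\bar\pi$. Lemma 1 now proves the bound on credits.

*Guessing.* The game for $\mathcal B$ has $nK$ rows, one for each cell of $T$. Draw $J$ from $\bar\pi$ instead of $p^T_V$. By (7), this changes winning probabilities by at most $\gamma$. Also reveal $V$ to the attacker.

The $n$ rows indexed by $(i,V_i)$, together with $W$ and $J$, now form the game for $\bar\pi$. All other rows and their selectors are independent of it. The attacker wins in the former rows with probability at most $4\gamma$, and in the latter with probability at most $1/L\le\gamma$. ∎

### B.3 From guessing to privacy

**Lemma 4.** *Let $\mathcal B$ have $m$ inputs, let $\varepsilon\ge1/L$ and $\delta\in(0,1)$, and set $r_0=\lceil\ln(1/\delta)/\varepsilon\rceil$. For an $m\times L$ array $T$, let $\mu_T$ be the law of the model and the credited cells in the guessing game on $T$. There is a sub-probability kernel $q_T\le\mu_T$ that satisfies (1). For every $P$, its expected missing mass is at most $r_0\,\mathrm{Guess}(\mathcal B)$.*

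*Proof.* For a set $R$ of cells, let $\mu_{T,R}$ be the part of $\mu_T$ that comes from runs selecting no cell of $R$. For each possible set $Q$ of credited cells, define
$$\mu_T^r(\cdot,Q)=\min_{R\cap Q=\emptyset,\ |R|\le r}\mu_{T,R}(\cdot,Q).$$
The minimum of measures is taken pointwise on densities.

Let $T,T'$ differ only in a cell $x\notin Q$. Then $\mu_{T,R\cup\{x\}}=\mu_{T',R\cup\{x\}}\le\mu_{T',R}$, and so
$$\mu_T^{r+1}(\cdot,Q)\le\mu_{T'}^r(\cdot,Q).$$
Let $\omega_r\propto e^{\varepsilon r}$ be a probability distribution on $\{0,\dots,r_0\}$, so that $\omega_0\le\delta$. Set $q_T=\sum_r\omega_r\mu_T^r$. On outputs with $x\notin Q$,
$$q_T\le\omega_0\mu_T+\sum_{r<r_0}\omega_{r+1}\mu^r_{T'}\le\delta\mu_T+e^\varepsilon q_{T'}.$$
A given cell is credited with probability at most $1/L$. This proves (1).

At $(w,Q)$, the density of $\mu_T-\mu_T^r$ is the maximum over $R$ of the density of runs that select some cell of $R$. By a union bound, this is at most $r$ times the maximum over single cells outside $Q$. The latter maximum, summed over $Q$ and integrated over $w$, is the optimal winning probability on $T$. ∎

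**Lemma 5.** *Let a sub-probability kernel $q_T$ on non-abstaining outputs satisfy (1) with $\delta\le\varepsilon\le1$, and let $b\in(0,1)$. Complete $(1-b)q_T$ to a probability kernel by abstaining. The result is $(4\varepsilon/b,\delta)$-crediting.*

*Proof.* For neighboring datasets, the total masses satisfy
$$\|q_T\|\le\varepsilon+e^\varepsilon\|q_{T'}\|+\delta\le\|q_{T'}\|+4\varepsilon.$$
The two abstention probabilities are at least $b$ and differ by at most $4\varepsilon$. Their ratio is therefore at most $e^{4\varepsilon/b}$. All other outputs inherit (1). ∎

### B.4 Proof of Theorem 1

Set $\varepsilon_0=\varepsilon\eta/8$, $\delta_0=\min(\delta,\varepsilon_0)$ and $r_0=\lceil\ln(1/\delta_0)/\varepsilon_0\rceil$. Choose
$$1/\gamma=\big\lceil\max(16n/\eta^2,\ 12r_0/\eta)\big\rceil.$$
Then $1/L\le\varepsilon_0$. Apply Lemma 4, with parameters $(\varepsilon_0,\delta_0)$, to the mechanism of Lemma 3. Then apply Lemma 5 with $b=\eta/2$. The resulting mechanism is $(\varepsilon,\delta)$-crediting and has sample size
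$$N=nKL=2^{16}n^{23}\gamma^{-16}.$$
It abstains with probability at most $\eta/2+6\gamma r_0\le\eta$.

On every dataset, the law of its non-abstaining outputs is dominated by that of $\mathcal B$ run on a random subsample. Under $P$, this subsample is i.i.d., and the model of $\mathcal B$ has the law of $A(S)$. This gives claim 1. It also gives
$$\mathrm{Cr}_\varphi(\mathcal M,P)\le\mathrm{Cr}_\varphi(\mathcal B,P)\le\mathrm{CMI}_\varphi(A,P)+\eta.\qquad∎$$

### B.5 Proof of Theorem 2

For finite measures, identified with their densities, put
$$\mathrm{JS}(\mu,\mu')=\int\frac{\mu+\mu'}2\Big(1-h\Big(\frac{\mu}{\mu+\mu'}\Big)\Big).$$
For probability measures, this is the information that an observation carries about a fair choice between them. It is jointly convex and positively homogeneous, hence subadditive. The lower bound on $h$ gives
$$\mathrm{JS}(\mu,\mu')\le\frac12\int\frac{(\mu-\mu')^2}{\mu+\mu'}\le\frac{\|\mu\|+\|\mu'\|}2.\tag{8}$$

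Fix an input position $i=(j,c)$ of $A_L$, with supersample pair $(z^-,z^+)$. Besides $\tilde Z$, condition on $U_{-i}$ and on the columns selected in all rows other than $j$. These variables are independent of $U_i$, so on average the conditioning can only increase the information about $U_i$. Call the resulting information $I_i$.

Let $P_z$ be the law of $W$ when row $j$ supplies $z$, and let $\theta(z)$ be the corresponding probability that $j\in J$. Split $P_z=\mu_z+\nu_z$ with $\mu_z=\min(P_z,\Lambda Q_j)$. Domination gives $\|\nu_z\|\le\theta(z)+\delta$.

Let $s$ and $s'$ be the sums of $\mu_z$ and $\nu_z$ over the other $L-1$ training examples in row $j$. Given $U_i=u$, the law of $W$ is $(\mu_{z^u}+s+\nu_{z^u}+s')/L$. Subadditivity and (8) yield
$$L\,I_i\le\frac12\sum_{u=\pm}\Big(\theta(z^u)+\delta+\int\frac{\mu_{z^u}^2}{\mu_{z^u}+s}\Big).$$
For each $u$, the example $z^u$ and the other $L-1$ examples are i.i.d., and they are independent of $z^{-u}$. Calling them $z_1,\dots,z_L$, exchangeability gives
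$$\mathbb E\int\frac{\mu_{z^u}^2}{\mu_{z^u}+s}=\frac1L\,\mathbb E\int\frac{\sum_l\mu_{z_l}^2}{\sum_l\mu_{z_l}}\le\frac1L\,\mathbb E\int\max_l\mu_{z_l}\le\frac\Lambda L.$$
Consequently,
$$L\,\mathbb E[\varphi(z^-,z^+)I_i]\le\mathbb E[\varphi(T_j,Z')\mathbb 1_{j\in J}]+(\delta+\Lambda/L)\sup_z\mathbb E\,\varphi(z,Z').$$
Summing over the $mL$ positions proves the weighted bound.

For the standard CMI, the chain rule and the independence of the selectors give $I(W;U\mid\tilde Z)\le\sum_iI(W;U_i\mid\tilde Z,U_{-i})\le\sum_i\mathbb E I_i$. Now take $\varphi=1$. ∎

### B.6 Proof of Theorem 3

Apply Theorem 1 with privacy parameters $(\varepsilon/8,\min(\delta,\varepsilon/8))$ and with $\eta=\xi p^2/(4r)$. Since $|G|\le1/p$, the expected number of credits in $G$ is at most $r-\xi+\xi/(4r)$. By Markov's inequality, with probability at least $\xi/(2r)$ the mechanism answers and credits fewer than $r$ examples from $G$.

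Keep only such outputs. On $\{j\notin J\}$, this restriction does not depend on example $j$, so (1) is preserved. Lemma 5 with $b=1/2$ gives an $(\varepsilon,\delta)$-crediting mechanism. It answers with probability at least $\xi/(4r)$, and it gives an unacceptable answer with probability at most $\beta/2$.

Run it on $\lceil(4r/\xi)\ln(1/\beta)\rceil$ disjoint blocks, and return the first answer with its credits. All blocks abstain with probability at most $\beta$. The returned answer is unacceptable with probability at most $2r\beta/\xi$. So the failure probability is at most $3r\beta/\xi$.

To check (1) at position $j$, condition on the outputs of the other blocks. If an earlier block answered, the result does not depend on example $j$. Otherwise, the event in (1) is an event of the same form for the block containing $j$, because abstention credits nothing. ∎

## C Appendix: Proof of Theorem 4

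### C.1 The upper bound

**Lemma 6.** *Let $\mathcal F$ be a finite family of linear forms on $\mathbb R^D$, and let $w\in\mathbb R^D$. There is a polyhedral set $\Gamma\ni w$ on which every member of $\mathcal F$ has constant sign in $\{-,0,+\}$. A fixed procedure computes $\Gamma$ from at most $2D$ members of $\mathcal F$ and $O(D^2)$ bits.*

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Write $w=(\bar w,w_D)$. Each form with nonzero last coefficient is a nonzero multiple of $x_D-g(\bar x)$, for some linear $g$.

If some such $g$ has $g(\bar w)=w_D$, set $g_-=g_+=g$ and impose $x_D=g(\bar x)$. Otherwise, let $g_-$ and $g_+$ be those whose values at $\bar w$ are nearest to $w_D$ from below and from above. Impose $g_-(\bar x)<x_D<g_+(\bar x)$, omitting a side that does not exist.

Apply the induction hypothesis at $\bar w$ to the forms with zero last coefficient, together with all differences $g-g_-$ and $g-g_+$. Require $\bar x$ to lie in the resulting set. The order of each $g$ relative to $g_\pm$ is then fixed, and hence so are all the original signs.

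Each new form is specified by one old form, the two chosen forms, and a tag with three values. The description therefore grows by at most two forms and $O(D)$ bits. ∎

**Descriptions.** Fix an ordering $\sigma$ of the classes. For $0\le s\le\lceil\log_2k\rceil$, let $\mathcal Y_s$ consist of the first $\min(2^s,k)$ classes. Put $B_0=\mathcal Y_0$ and $B_s=\mathcal Y_s\setminus\mathcal Y_{s-1}$.

Take a sample labeled by scores $w$. For each $s\ge1$, apply Lemma 6 in the space of scores of the classes in $\mathcal Y_s$, at the true scores. Use the forms $w'\mapsto w'_y(x)-w'_{y'}(x)$, where $(x,y)$ is a sample example with $y\in B_s$, and $y'\in\mathcal Y_s\setminus\{y\}$. This gives a set $\Gamma_s$ described by at most $2^{s+1}(d+1)$ examples, all with labels in $B_s$, and $\mathrm{poly}(k,d)$ bits.

To classify $x$, go through the values $s\ge1$ in decreasing order. Output $y\in B_s$ as soon as $y$ is the unique maximizer in $\mathcal Y_s$ at $x$ for every $w'\in\Gamma_s$. If this never happens, output the first class.

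This classifier is correct on the sample. Consider an example with label $y\in B_s$. At a stage $s'>s$, the true scores belong to $\Gamma_{s'}$ and their maximizer $y$ is not in $B_{s'}$, so nothing is output. At stage $s$, the label $y$ is output by the choice of $\Gamma_s$, or by default if $s=0$.

Call a description *$\sigma$-admissible* if it has this format and obeys these limits on the number and labels of its examples. Malformed descriptions, and the empty one, are allowed and decode to a constant classifier, subject to the same limits. An admissible description uses at most $K_0=8k(d+1)$ examples. On a sample of size $m$, descriptions are indexed by a fixed set of positions and bits, of size $\mathcal N\le\exp(\mathrm{poly}(k,d)\ln m)$.

**A mechanism for each ordering.** Let $\mathcal M_\sigma$ draw an admissible description with probability proportional to $\exp(-\text{number of sample errors})$. It outputs the classifier and credits the examples used.

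This mechanism is $(e,0)$-dominated. Indeed, let $Q_j$ run the same rule without example $j$. Adding that example cannot increase the unnormalized weight of a description that avoids it, and it reduces the normalizing sum by at most a factor $e$.

A consistent description exists. So, with probability at least $1-\beta/2$, the chosen one makes at most $\ln(2\mathcal N/\beta)$ sample errors. For a fixed index, the unused examples are independent of the classifier. Hoeffding's inequality and a union bound over the $\mathcal N$ indices show that $\mathcal M_\sigma$ is an $(\alpha,\beta)$-learner for some $m=\mathrm{poly}(k,d,1/\alpha,\log(1/\beta))$.

**Balancing.** Fix $P$ and write $R_y(\sigma)=R_y(\mathcal M_\sigma,P)$. Given a probability vector $\lambda$ on the classes, choose $\sigma$ so that $\lambda_1\ge\dots\ge\lambda_k$ in this order. Then
$$\sum_y\lambda_yR_y(\sigma)\le8(d+1)\sum_{s\ge1}2^{s-2}\lambda_{2^{s-1}+1}\le8(d+1).$$
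The last step holds because $B_{s-1}$ has at least $2^{s-2}$ classes, each of weight at least $\lambda_{2^{s-1}+1}$.

By the minimax theorem, some distribution on orderings has $\mathbb E_\sigma R_y(\sigma)\le8(d+1)$ for all $y$. Put $\eta'=\eta/6$. Sampling from this distribution shows that there is a list of $t=\mathrm{poly}(k,d,1/\eta)$ orderings whose averages are all at most $8(d+1)+\eta'$.

**Finding the list.** Use $b$ further blocks of $m$ examples. Let $\hat R_y(\sigma)$ be the average, over these blocks, of the expected number of class-$y$ credits that $\mathcal M_\sigma$ gives on the block. Score a list of $t$ orderings by the maximum over $y$ of its average of $\hat R_y$. Draw a list with probability proportional to $\exp(-b\cdot\text{score}/K_0)$. Changing one example changes each exponent by at most one, and hence each probability by at most a factor $e^2$.

There are at most $(k!)^t$ lists. So, for some $b=\mathrm{poly}(k,d,1/\eta)$, both of the following hold except with probability $\eta'/K_0$:

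- every $\hat R_y(\sigma)$ is within $\eta'$ of $R_y(\sigma)$, by Hoeffding's inequality;
- the chosen score is within $\eta'$ of the minimum.

Finally, run $\mathcal M_\sigma$ on a fresh block, with $\sigma$ uniform in the chosen list. The whole mechanism is an $(\alpha,\beta)$-learner and is $(e^2,0)$-dominated. It credits at most $8(d+1)+5\eta'$ examples of each class in expectation. Theorem 2, with polynomially large $L$, proves part 1. ∎

### C.2 The lower bound

We use Theorem 1 of Alon et al. (2019). There is a constant $c>0$ with the following property. Suppose that a possibly improper learner for thresholds on $q$ ordered points uses $m$ examples, has error at most $1/16$ with probability at least $15/16$, and is $(0.1,c/(m^2\log m))$-differentially private. Then $m=\Omega(\log^*q)$.

**Independent thresholds.** Write $G=\{y_0,\dots,y_g\}$ and $r=dg$. Choose $d$ affinely independent points in $\mathbb R^{d-1}$, and take the vertical lines through them. Each line contains $g$ segments, at heights $(t-1,t)$ for $1\le t\le g$. Choose an arbitrary threshold in each of these $r$ segments.

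For each $t$, some affine function $b_t$ on $\mathbb R^{d-1}$ interpolates the $d$ thresholds at level $t$. Give class $y_t$ the score $\sum_{l\le t}(x_d-b_l(x_{<d}))$, and give classes outside $G$ the score $-1$. In a segment at level $t$, the label is then $y_{t-1}$ below the threshold and $y_t$ above it. The point at height $t$ on the first line always has label $y_t$.

Let $\mathcal P$ consist of the following distributions. Half of the mass is uniform on these $g+1$ fixed labeled points. Each segment $l$ carries mass $1/(2r)$, according to a finitely supported distribution $P_l$ that is labeled by a threshold. All these distributions are realizable, and they give every class in $G$ mass at least $1/(2k)$.

Suppose that part 2 fails, so that $\sum_{y\in G}C_y\le r-\xi$ on $\mathcal P$. For every $\delta\le1/80$, Theorem 3 gives a $(1/80,\delta)$-crediting mechanism $\mathcal M$ that credits at most $r-1$ examples from $G$. It fails with probability at most $3r\beta/\xi\le1/(512r)$. Its sample size $N$ is polynomial in $\log(1/\delta)$. We can therefore fix $\delta$ so that $\delta\le c/(m^2\log m)$ for $m=16rN$.

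**An uncredited segment.** Fix $q$ points in each segment, and restrict each $P_l$ to them. Let $u_l(P_1,\dots,P_r)$ be the probability that $\mathcal M$ answers and credits no example in segment $l$. Every answer leaves some segment uncredited, so $\sum_lu_l\ge1/2$.

Consider the game in which player $l$ chooses $P_l$ to minimize $u_l$. The strategy sets are compact and the payoffs are continuous, so a mixed Nash equilibrium exists (Glicksberg, 1952). Some player $l$ has equilibrium value at least $1/(2r)$. Against the equilibrium strategies of the others, *every* choice of $P_l$ then gives $\mathbb Eu_l\ge1/(2r)$.

**A private threshold learner.** Given $N$ labeled examples in segment $l$, proceed as follows.

1. Draw the distributions of the other segments from their equilibrium strategies.
2. Independently keep each input with probability $1/(2r)$. Otherwise, replace it by a draw from the rest of the mixture.
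3. Run $\mathcal M$. If it answers without crediting segment $l$, release its classifier with probability $1/2$. In all other cases, abstain.

Fix the randomness of the first two steps. Every released run leaves all real inputs uncredited. So (1) and Lemma 5, with $b=1/2$, show that the procedure is $(0.1,\delta)$-differentially private.

If the inputs come from $P_l$, it answers with probability at least $1/(4r)$. The probability that it releases a classifier with error above $2r\alpha\le1/16$ on $P_l$ is at most $1/(512r)$.

Repeat the procedure on $16r$ disjoint blocks and return the first answer. Privacy is unchanged, and the failure probability is at most $e^{-4}+1/32<1/16$. The sample size $m=16rN$ does not depend on $q$. For large $q$, this contradicts the threshold lower bound. ∎
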